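\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bF}{\bar{F}}
\newcommand{\pkeep}{\pi_{\mathrm{keep}}}
\newcommand{\pkill}{\pi_{\mathrm{kill}}}

\title{A Short Proof of the Latency and Cost Formulas\\
for Single-Fork Straggler Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-fork scheduler starts $n$ tasks together and replicates those that remain once all but a fraction $p$ have finished. Wang, Joshi and Wornell gave large-$n$ formulas for its expected latency and cost, using the asymptotic normality of central order statistics. We prove these formulas from a pathwise inequality, the weak law of large numbers and dominated convergence. The proof covers both killing and keeping the original copies, for fixed $0<p<1$, any fixed number of replicas, and i.i.d.\ execution times whose $(1-p)$-quantile is unique. No density is needed. If the residual time of a straggler has finite mean, the formulas hold with additive error $o(1)$; otherwise both sides are infinite. In the finite-mean case uniqueness of the quantile is also necessary: without it, the latency formula fails for the policy that kills the original copies.
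\end{abstract}

\section{Introduction}

A parallel job ends only when its slowest task does. Systems such as MapReduce~\cite{dg} therefore start extra copies of the last few tasks, the stragglers, and accept whichever copy returns first. This may shorten the job, and it changes the amount of machine time used.

Wang, Joshi and Wornell~\cite[Theorem 1]{wjw} quantified both effects for \emph{single-fork} policies, which replicate once, when a prescribed number of tasks have finished. Their analysis of particular distributions and their estimation algorithm rest on that theorem. Its difficulty is that the forking time depends on all the tasks, so the completion times are dependent.

In this work we remove the dependence with one inequality and obtain a short, complete proof of the theorem.

\subsection{Related prior work}

The model and the formulas are due to Wang, Joshi and Wornell~\cite{wjw15,wjw}. Theirs is the only derivation for general distributions that we know of; we refer throughout to its arXiv version. It applies the central limit theorem for order statistics, which requires a positive density at the quantile. For the cost, it approximates the means of $(1-p)n$ order statistics one at a time and passes to a Riemann integral. For the latency, it conditions on the forking time and then replaces that time by its limit inside a maximum of $pn$ variables. These interchanges of limits and expectations are not justified there, and Section~\ref{sec:pareto} shows that the last one is delicate.

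Forking at a \emph{deterministic} time was studied by Akta\c{s}, Peng and Soljanin~\cite{aps,as} and by Badita, Parag and Aggarwal~\cite{bpa}, with explicit results for shifted exponential and Pareto execution times. Under such a policy the tasks are independent, a fact used directly in~\cite{bpa}. When originals are kept, we compare the single-fork policy with a policy of exactly this kind.

Our other ingredients are classical. Sample quantiles are routinely replaced by population quantiles in the study of trimmed means~\cite{stigler}. Convergence of their moments is treated in~\cite{bickel}, and their divergence at a non-unique quantile in~\cite{hosseini}. The bound $e^{-x}-(1-x/k)^k\le x^2e^{-x}/k$ for $0\le x\le k$ appears in~\cite[\S12.2]{ww}. We prove the forms that we need.

\subsection{Our contributions}

We observe that, in every realization, latency and cost are Lipschitz functions of the forking time, with constants that do not depend on $n$. The forking time can therefore be replaced by a constant \emph{before} any expectation is taken. After this replacement the cost formula is an identity. So is the latency formula when originals are killed, and when they are kept it follows from one elementary estimate. The proof uses no central limit theorem, no conditional law given the forking time, and no Riemann sums.

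The statement in~\cite{wjw} lists no hypothesis on the distribution. We assume that the $(1-p)$-quantile is unique, which is weaker than the density condition used in the derivation there. Proposition~\ref{prop:sharp} shows that, unless the means are infinite, the statement is false whenever this assumption fails.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} states the results and works through two examples, and Section~\ref{sec:conclusion} closes with some remarks. The proofs are in Appendix~\ref{sec:appendix}.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

A nonnegative random variable $X$ has distribution function $F_X$, tail $\bF_X=1-F_X$, and quantile function $F_X^{-1}(h)=\inf\{x\ge0:F_X(x)\ge h\}$. We write $X_{j:n}$ for the $j$-th smallest of $n$ independent copies of $X$. We also set $x^+=\max(x,0)$, $\min\emptyset=\infty$ and $0^0=1$.

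\subsection{System Model}

A job has $n$ tasks, and each copy of a task runs on its own machine. The execution times of all copies are independent, with a common distribution $F_X$ on $[0,\infty)$. The execution time of the original copy of task $i$ is $X_i$.

\subsection{Scheduling Policy}

Fix $0<p<1$ and an integer $r\ge0$. As in~\cite{wjw}, we take $pn$ to be an integer; Remark~\ref{rem:boundary} covers rounding and the endpoints $p=0,1$. Put
\[
k=pn,\qquad \tau=X_{n-k:n},\qquad q=F_X^{-1}(1-p).
\]

\begin{defn}[Single-fork policies~\cite{wjw}]
All originals start at time $0$. The stragglers are the set $S$ of the $k$ tasks with the largest $X_i$, with ties broken by index. At the \emph{forking time} $\tau$, the policy $\pkeep(p,r)$ adds $r$ new copies of each straggler, while $\pkill(p,r)$ replaces the original of each straggler by $r+1$ new copies. All copies of a task stop as soon as one of them finishes.
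\end{defn}

\subsection{Performance Metrics}

\begin{defn}[Latency and cost~\cite{wjw}]
The \emph{latency} $T$ is the time at which the last task is completed. The \emph{cost} $C$ is the total time for which copies run, each until it finishes or is stopped, divided by $n$.
\end{defn}

\section{Single-fork policy analysis}
\label{sec:analysis}

\subsection{Performance characterization}

The formulas involve the limiting residual time $Y\ge0$ of a straggler, defined for $y\ge0$ by
\begin{equation}
\label{eq:Y}
\bF_Y(y)=
\begin{cases}
\bF_X(y)^{r+1} & \text{for }\pkill(p,r),\\[2pt]
\frac1p\,\bF_X(y)^r\,\bF_X(y+q) & \text{for }\pkeep(p,r).
\end{cases}
\end{equation}
The second expression is a tail function because $\bF_X(q)\le p$.

\begin{thm}[Single-fork latency and cost]
\label{thm:main}
Fix $0<p<1$, $r\ge0$ and either policy. Suppose that the $(1-p)$-quantile is unique, that is,
\begin{equation}
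\label{eq:unique}
F_X(t)>1-p\quad\text{for all }t>q.
\end{equation}
If $\E{Y}<\infty$, then as $n\to\infty$,
\begin{align}
\E{T}&=F_X^{-1}(1-p)+\E{Y_{pn:pn}}+o(1),\label{eq:latency}\\
\E{C}&=\int_0^{1-p}F_X^{-1}(h)\,dh+pF_X^{-1}(1-p)+(r+1)p\,\E{Y}+o(1).\label{eq:cost}
\end{align}
If $\E{Y}=\infty$, then both sides of each formula are infinite for every $n$.
\end{thm}

Condition~\eqref{eq:unique} holds whenever $F_X$ has a positive derivative at $q$. It allows atoms, and the theorem allows $\E{X}=\infty$. The next result shows that the condition cannot be weakened.

\begin{prop}[Necessity of a unique quantile]
\label{prop:sharp}
Let $0<p<1$ and $\E{Y}<\infty$. If \eqref{eq:unique} fails, so that $F_X(t_0)\le1-p$ for some $t_0>q$, then under $\pkill(p,r)$
\[
\liminf_{n\to\infty}\bigl(\E{T}-q-\E{Y_{pn:pn}}\bigr)\ge\frac{t_0-q}{2}>0.
\]
\end{prop}

For instance, let $X$ be uniform on $[0,1]\cup[2,3]$ and $p=1/2$. The latency is then bounded, and \eqref{eq:latency} underestimates it by at least $1/2$ in the limit.

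The statement in~\cite{wjw} ends by referring to extreme value theory for the behavior of $\E{Y_{pn:pn}}$. That is a classical question about i.i.d.\ maxima, and its answer gives the following.

\begin{coro}
\label{coro:evt}
Assume \eqref{eq:unique} and $\E{Y}<\infty$. Suppose that, for some $a_m>0$ and $b_m$, the variables $(Y_{m:m}-b_m)/a_m$ converge in distribution to a non-degenerate $W$ with finite mean. Then
\[
\E{T}=q+b_{pn}+a_{pn}\bigl(\E{W}+o(1)\bigr)+o(1).
\]
\end{coro}

\subsection{Two execution time distributions}

\subsubsection{Shifted exponential execution time}

Let $X$ be $\Delta\ge0$ plus an exponential variable of rate $\mu$. The first two terms of \eqref{eq:cost} sum to $\E{\min(X,q)}=\Delta+(1-p)/\mu$. Integrating \eqref{eq:Y} then gives
\[
\lim_{n\to\infty}\E{C}=\Delta+\frac1\mu+
\begin{cases}
p(r+1)\Delta & \text{for }\pkill(p,r),\\
pr(1-e^{-\mu\Delta})/\mu & \text{for }\pkeep(p,r).
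\end{cases}
\]
These values are smaller by $p\Delta$ than those printed in~\cite[Theorem 2]{wjw}. As a check, $\pkeep(p,0)$ replicates nothing, so its cost must be $\E{X}=\Delta+1/\mu$.

\subsubsection{Pareto execution time}
\label{sec:pareto}

This example explains why we avoid conditioning on $\tau$. Let $\bF_X(x)=x^{-\alpha}$ for $x\ge1$, with $1<\alpha<2$, and use $\pkeep(p,0)$. Given $\tau$, the execution times of the stragglers are distributed as $\tau$ times $k$ independent copies of $X$. Hence
\[
\E{T\mid\tau}=\tau\,\E{X_{k:k}},\qquad\text{while}\qquad q+\E{Y_{k:k}}=q\,\E{X_{k:k}}.
\]
Here $\tau-q$ is of order $n^{-1/2}$ and $\E{X_{k:k}}$ is of order $n^{1/\alpha}$. Substituting $q$ for $\tau$ in the conditional mean thus causes an error of order $n^{1/\alpha-1/2}$, which diverges. It cancels only after averaging over $\tau$. The pathwise substitution in our proof causes an error of at most $2|\tau-q|$.

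\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Main Implications}

Under the hypotheses of Theorem~\ref{thm:main}, the formulas need very little from the theory of order statistics. It is enough that the forking time converges in mean. The proof also gives explicit errors when $\E{Y}<\infty$ and $k\ge r+1$. The $o(1)$ terms in \eqref{eq:latency} and \eqref{eq:cost} are then bounded in absolute value by
\[
2\,\mathbb{E}|\tau-q|+\int_0^\infty k\bF_Y(y)^2e^{-k\bF_Y(y)}\,dy
\qquad\text{and}\qquad
(r+2)\,\mathbb{E}|\tau-q|,
\]
respectively.

\subsection{Future Directions}

The pathwise inequality uses neither independence nor identical distributions. It may therefore help with heterogeneous machines, or with policies that fork several times. We have not treated these cases.

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Results from Order Statistics}

We quote one result. It is used only for Corollary~\ref{coro:evt}.

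\begin{thm}[Pickands~\cite{pickands}; see also {\cite[Proposition 2.1]{resnick}}]
\label{thm:pickands}
Let $Y\ge0$ and $a_m>0$. If $(Y_{m:m}-b_m)/a_m$ converges in distribution to a non-degenerate $W$ with finite mean, then $(\E{Y_{m:m}}-b_m)/a_m\to\E{W}$.
\end{thm}

\subsection{Proofs of Single Fork Analysis}

Write $\bF=\bF_X$ and $G=\bF_Y$. Draw in advance, for \emph{every} task $i$, the execution times of the new copies it would receive as a straggler, and let $Z_i$ be their minimum. The $Z_i$ are i.i.d.\ and independent of $X_1,\dots,X_n$. Task $i$ runs after the fork for the time
\begin{equation}
\label{eq:R}
R_i=
\begin{cases}
Z_i\,\mathbf{1}\{i\in S\} & \text{for }\pkill,\\
\min\{(X_i-\tau)^+,\,Z_i\} & \text{for }\pkeep.
\end{cases}
\end{equation}
It occupies one machine for time $\min(X_i,\tau)$ and then $r+1$ machines for time $R_i$. Therefore
\begin{equation}
\label{eq:TC}
T=\tau+\max_{i\le n}R_i,\qquad
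C=\frac1n\sum_{i=1}^n\bigl[\min(X_i,\tau)+(r+1)R_i\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For both policies $\bF(y+q)^{r+1}\le G(y)\le\bF(y)^{r+1}/p$. So $\E{Y}$ is finite exactly when $I=\int_0^\infty\bF(y)^{r+1}dy$ is finite. Now $T\ge\min(X_1,Z_1)$ for $\pkeep$ and $T\ge Z_{\min S}$ for $\pkill$, and each of these lower bounds has mean $I$. Also $nC\ge T$ by \eqref{eq:TC}. This settles the case $I=\infty$, so assume $I<\infty$.

\medskip\noindent
\textbf{Step 1: Replace $\tau$ by $q$.}
Define $R_i^*$, $T^*$ and $C^*$ by writing $q$ for $\tau$ in \eqref{eq:R} and \eqref{eq:TC}, leaving $S$ unchanged. A maximum or minimum moves by no more than its arguments do. Hence $|R_i-R_i^*|\le|\tau-q|$, and
\begin{equation}
\label{eq:lip}
|T-T^*|\le2|\tau-q|,\qquad |C-C^*|\le(r+2)|\tau-q|.
\end{equation}

\medskip\noindent
\textbf{Step 2: The error vanishes in mean.}
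We have
\begin{equation}
\label{eq:L1}
\mathbb{E}|\tau-q|=\int_0^q\Prob{\tau\le t}dt+\int_q^\infty\Prob{\tau>t}dt.
\end{equation}
The event $\tau>t$ says that more than $pn$ of the $X_i$ exceed $t$. Since $\bF(t)>p$ for $t<q$, and $\bF(t)<p$ for $t>q$ by \eqref{eq:unique}, the weak law of large numbers sends both integrands to $0$ for $t\ne q$. A union bound over sets of $k$ tasks gives $\Prob{\tau>t}\le2^n\bF(t)^k$. Thus, for $k\ge r+1$,
\[
\Prob{\tau>t}\le\Prob{\tau>t}^{(r+1)/k}\le2^{(r+1)/p}\,\bF(t)^{r+1},
\]
which is integrable. By dominated convergence $\mathbb{E}|\tau-q|\to0$. By \eqref{eq:lip}, it remains to prove the formulas for $T^*$ and $C^*$.

\medskip\noindent
\textbf{Step 3: Compute the means.}
For $\pkill$, the $R_i^*$ consist of $k$ independent copies of $Y$ and $n-k$ zeros, because $S$ is independent of the $Z_i$. For $\pkeep$, they are i.i.d.\ with tail $\bF(y+q)\bF(y)^r=pG(y)$. In both cases $\frac1n\sum_i\E{R_i^*}=p\,\E{Y}$. Moreover,
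\[
\E{\min(X,q)}=\int_0^1\min\{F_X^{-1}(h),q\}\,dh=\int_0^{1-p}F_X^{-1}(h)\,dh+pq.
\]
So $C^*$ satisfies \eqref{eq:cost} with no error term. For $\pkill$, likewise, $T^*$ satisfies \eqref{eq:latency} with no error term. For $\pkeep$, integrating the tails of the two maxima gives
\begin{equation}
\label{eq:gap}
q+\E{Y_{k:k}}-\E{T^*}=\int_0^\infty\bigl[(1-pG(y))^n-(1-G(y))^k\bigr]dy.
\end{equation}
For $0\le g\le1$, Bernoulli's inequality and $1+x\le e^x$ give
\[
(1-kg^2)e^{-kg}\le(1-g^2)^k(1+g)^{-k}=(1-g)^k\le(1-pg)^n\le e^{-kg}.
\]
The integrand in \eqref{eq:gap} therefore lies between $0$ and $kG(y)^2e^{-kG(y)}$. This bound tends to $0$ for each $y$ and is at most $G(y)$, which is integrable. By dominated convergence, \eqref{eq:gap} tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Under $\pkill$, \eqref{eq:TC} gives $\E{T}=\E{\tau}+\E{Y_{k:k}}$. For $t<q$ we have $\Prob{\tau>t}\to1$, as in Step 2. For $q\le t\le t_0$ we have $\bF(t)=p$. Then $\Prob{\tau>t}$ is the probability that a $\mathrm{Binomial}(n,p)$ variable exceeds its mean, which tends to $1/2$ by the de Moivre--Laplace theorem. Fatou's lemma gives $\liminf\E{\tau}\ge q+(t_0-q)/2$.
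\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:evt}]
Apply Theorem~\ref{thm:pickands} to the second term of \eqref{eq:latency}.
\end{proof}

\begin{rem}[Rounding and endpoints]
\label{rem:boundary}
If $pn$ is not an integer, use $k=\lceil pn\rceil$ stragglers and read $Y_{pn:pn}$ as $Y_{k:k}$. Steps 1 and 2 still apply, because $k/n\to p$ and $n/k\le1/p$. In Step 3, the term $p\,\E{Y}$ for $\pkill$ becomes $(k/n)\E{Y}$. The estimate of \eqref{eq:gap} holds with the real exponent $pn\ge1$. Changing that exponent to $k$ adds at most $G(1-G)^{pn}$ to the integrand, which again tends to $0$ and is dominated by $G$.

For $p=1$ we have $\tau=q=0$ and the right side of \eqref{eq:gap} vanishes, so both formulas are exact. For $p=0$ there are no stragglers and the terms involving them are absent. The formulas then reduce to $\E{C}=\E{X}$ and $\E{X_{n:n}}\to F_X^{-1}(1)$, and the latter holds by monotone convergence.
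\end{rem}

\end{document}
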